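# Privatizing Before Quantizing: Tight Bounds for Distribution Estimation

Claude

*Autonomous unpublished manuscript*

***Abstract*—Hashing followed by randomized response is an order-optimal way to estimate a discrete distribution from private $b$-bit messages. We ask what happens in the opposite order, where all clients run one $\varepsilon$-locally private mechanism and its output is compressed afterwards. We show that the costs of the two constraints then multiply, for every mechanism and even with fully interactive compression. For $s$-sparse distributions on $d$ symbols, we determine the sample complexity up to constants in all communication and privacy regimes. For $\varepsilon\le1$ and $2^b\le s$, accuracy $\alpha$ takes $\Theta\big(s^3\log^2(1+d/s)/(\alpha^2\varepsilon^22^b)\big)$ clients, so reversing the order raises the exponents of both the sparsity and the logarithm. The lower bounds come from a square-root law valid in every statistical model: if one sample carries $J$ nats about a parameter, then $n$ samples quantized to $b$ bits each carry at most $2\sqrt{n2^bJ}$ nats.**

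## I. Introduction

A client that needs both local differential privacy (LDP) and short messages can chain together a privatizer and a quantizer. Ahn, Chen and Özgür [1] showed that this modular design can be order-optimal. Their Privatized Random Hashing (PRH) scheme applies a client-specific quantizer and then a fixed privatizer, randomized response.

The reverse order is often the one available. The privatizer may be an audited component that cannot be changed, or compression may take place at an untrusted relay. Chen, Kairouz and Özgür [2] analyzed one such pipeline, subset selection followed by grouping. Its squared error grows quadratically with the alphabet size, whereas that of PRH grows linearly. Was this a poor choice of components, or does the order itself matter?

We show that the order is responsible, and we determine its cost for both non-sparse and sparse distributions. We also find how many different privatizers are needed to remove this cost.

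### A. Notation and Setup

Let $\Delta_{d,s}$ be the set of distributions on $[d]$ with at most $s$ nonzero entries, where $d\ge3$ and $2\le s\le d$. Clients hold i.i.d. samples $X_1,\dots,X_n$ from $p\in\Delta_{d,s}$. A channel $P$ is $\varepsilon$-LDP if $P(z|x)\le e^\varepsilon P(z|x')$ for all $z,x,x'$.

In a *$b$-bit blackboard protocol* on inputs $Z_1,\dots,Z_n$, clients write bits one at a time, and each writes at most $b\ge1$ bits in total. The board and the shared randomness determine who writes next and when to stop. A bit written by client $i$ may also depend on $Z_i$ and on private coins. The transcript $\Pi$ consists of the board and the shared randomness.

A *privatize-first scheme with $R$ privatizers* has two steps.

1) **Privatization.** The scheme specifies $\varepsilon$-LDP channels $P_1,\dots,P_R$ and a type $c(i)\in[R]$ for each client, possibly using shared randomness. Client $i$ draws $Z_i\sim P_{c(i)}(\cdot|X_i)$.
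2) **Quantization.** The clients run a $b$-bit blackboard protocol on $Z_1,\dots,Z_n$, and the server outputs $\hat p(\Pi)\in\mathbb R^d$.

The case $R=1$ mirrors PRH, with one privatizer and arbitrary quantizers. For $0<\alpha\le1/20$, let $n_R^*$ be the least $n$ for which such a scheme has $\Pr(\frac12\|\hat p-p\|_1\le\alpha)\ge0.9$ for all $p\in\Delta_{d,s}$.

Logarithms are natural, and $\preceq,\succeq,\asymp$ hide absolute constants. We write
$$K\triangleq2^b,\qquad \lambda\triangleq\frac{(e^\varepsilon-1)^2}{e^\varepsilon},\qquad H\triangleq s\log\Big(1+\frac ds\Big).$$
Note that $\lambda\asymp\min\{e^\varepsilon,(e^\varepsilon-1)^2\}$ and $e^\varepsilon-2\le\lambda\le e^\varepsilon-1$.

### B. Related Works

With unrestricted encoders, the non-sparse minimax squared error is of order $d/(n\min\{\lambda,K,d\})$ [2]. PRH attains it, and needs $O(sH/(\alpha^2\min\{\lambda,K,s\}))$ clients in the sparse case [1]. Sparse estimation under a single constraint is studied in [3]–[5].

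The closest results on our question are the example in [2] and a theorem of Acharya and Sun [6]. The latter shows that estimation is impossible with fewer than $\log_2d$ bits when the *entire* private-coin encoder is common to all clients. It does not cover client-specific quantizers. Generic methods for compressing LDP mechanisms [7]–[9] use access to the raw sample, and our results show that one privatized output cannot replace this access. The order of operations is also known to matter for privatization and contamination [10].

Interactive lower bounds are usually proved through Fisher information or coordinatewise information bounds [11]–[13]. We instead give the server additional unquantized samples. Revealing random side information in this way is akin to Montanari's pinning argument [14]. A related principle for statistical queries is Feldman's use of the KL radius to bound the number of informative queries [15]. Our proof also uses the classical analysis of the add-one estimator (see [16]) and extends a transcript-counting identity from [11].

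### C. Overview of Results

**Theorem 1** (Non-sparse estimation error)**.** *Let $s=d$ and $\Lambda\triangleq\min\{\lambda,K,d,\lambda KR/d\}$. If $n\Lambda\ge d^2$, then over privatize-first schemes with $R$ privatizers,*
$$\inf\sup_p\mathbb E\|\hat p-p\|_2^2\asymp\frac d{n\Lambda},\qquad \inf\sup_p\mathbb E\|\hat p-p\|_1\asymp\frac d{\sqrt{n\Lambda}}.$$

For $R=1$ and $\lambda,K\le d$, the squared error is of order $\frac1n\cdot\frac d\lambda\cdot\frac dK$. PRH pays only the larger of the factors $d/\lambda$ and $d/K$. The quadratic growth observed in [2] is therefore unavoidable.

For the sparse case, define
$$T\triangleq\frac{\min\{\alpha\lambda,d\}}s,\qquad M\triangleq\frac H{\alpha\log(1+T)}.$$

**Theorem 2** (Sparse sample complexity)**.** *For all $d,s,\alpha,b$ as above and all $\varepsilon>0$,*
$$n_1^*\asymp\frac s{\alpha^2}+\frac{s^2}{\alpha^2K}+M+\frac H{\alpha\log\big(1+\frac K{\alpha M}\big)}.\tag{1}$$
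*If $\lambda\le s$ and $1\le R\le2H/\lambda$, then*
$$n_R^*\asymp\frac{sH}{\alpha^2\lambda}\Big(1+\frac H{KR}\Big).\tag{2}$$
*Both bounds are attained without interaction, and (2) is attained without shared randomness.*

When $\lambda,K\le s$, this gives
$$n_1^*\asymp\frac{s^3\log^2(1+d/s)}{\alpha^2\lambda2^b},$$
which exceeds the PRH bound by a factor of order $H/\max\{\lambda,K\}$. By (2), the same quantity is the number of privatizers necessary and sufficient, up to constants, to match the PRH bound. The gap is unbounded even for constant $s,\alpha,b,\varepsilon$: privatizing first takes $\Theta(\log^2d)$ clients, against $O(\log d)$ for PRH.

For $\lambda\le s$ and $R=1$, compression costs only a constant factor exactly when $2^b\succeq H$. At the other extreme, $\lambda\ge d/\alpha$ and $K\le s$, formula (1) becomes $s^2/(\alpha^2K)+sH/(\alpha K)$. This agrees with the communication-only lower bound of [3].

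The lower bounds rest on the following inequality and a refinement of it.

**Theorem 3** (Square-root law)**.** *Let $Z_1,Z_2,\dots$ be i.i.d. given an arbitrary random variable $\theta$, and let $\Pi$ be the transcript of a $b$-bit blackboard protocol on $Z_1,\dots,Z_n$. For every integer $m\ge0$,*
$$I(\theta;\Pi)\le I(\theta;Z_1,\dots,Z_m)+n\log\frac{m+K}{m+1}.$$
*Consequently, $I(\theta;\Pi)\le2\sqrt{n(K-1)\,I(\theta;Z_1)}$.*

No smoothness or product structure is assumed. Learning $H$ nats from samples that carry $J$ nats each takes at least $H/J$ raw samples, but at least $H^2/(4KJ)$ quantized ones. A common privatizer reduces $J$ and leaves the samples conditionally i.i.d., which is why the two costs multiply.

## II. The Square-Root Law

### A. Proof of Theorem 3

We prove a version with several types. Given $\theta$, let the inputs $Z_i\sim q_{\theta,c(i)}$ be independent. Let $G$ consist of $m$ further *ghost samples* from $q_{\theta,c}$ for each $c\in[R]$, drawn independently given $\theta$.

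**Lemma 1.** *Fix distributions $\mu_1,\dots,\mu_R$ and $\beta\in(0,1]$, and put $q^\beta_{\theta,c}\triangleq\beta q_{\theta,c}+(1-\beta)\mu_c$. Then*
$$I(\theta;\Pi)\le I(\theta;G)+n\log\Big(1+\frac{\beta(K-1)}{m+1}\Big)+\sum_{i=1}^n\mathbb E\,\mathrm{KL}\big(q_{\theta,c(i)}\,\big\|\,q^\beta_{\theta,c(i)}\big).$$

*Proof.* The protocol's coins are independent of $\theta$, so we may reveal and condition on them. The protocol is then a finite binary tree in which each client writes at most $b$ times along any path. The inputs that reach a leaf $\tau$ form a product set $A_{1,\tau}\times\dots\times A_{n,\tau}$. Hence
$$\Pr(\tau|\theta)=\prod_iq_{\theta,c(i)}(A_{i,\tau}).$$
Let $N_{i,\tau}$ count the ghost samples of type $c(i)$ that lie in $A_{i,\tau}$, and define
$$\omega_{i,\tau}\triangleq(1-\beta)\mu_{c(i)}(A_{i,\tau})+\beta\,\frac{N_{i,\tau}+1}{m+1},\qquad \zeta\triangleq1+\frac{\beta(K-1)}{m+1}.$$

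We claim that $Q(\tau|G)\triangleq\zeta^{-n}\prod_i\omega_{i,\tau}$ sums to at most one over the leaves. For fixed $G$, we have $\omega_{i,\tau}=\phi_i(A_{i,\tau})+\frac\beta{m+1}$, where $\phi_i$ is a measure of mass $1-\frac\beta{m+1}$. Consider a run in which each client independently chooses one of two behaviors. With probability $\frac{\beta K}{(m+1)\zeta}$ it writes fair coin flips. Otherwise it follows the protocol on an input drawn from the normalization of $\phi_i$. If client $i$ writes $b_i\le b$ bits on the way to $\tau$, this run reaches $\tau$ with probability
$$\prod_i\frac1\zeta\Big(\phi_i(A_{i,\tau})+\frac{\beta K2^{-b_i}}{m+1}\Big)\ge Q(\tau|G).$$
This proves the claim.

Since $\Pi$ and $G$ are independent given $\theta$, the variational bound on mutual information gives
$$I(\theta;\Pi|G)\le\mathbb E\log\frac{\Pr(\Pi|\theta)}{Q(\Pi|G)}=n\log\zeta+\sum_i\mathbb E\log\frac{q_{\theta,c(i)}(A_{i,\Pi})}{\omega_{i,\Pi}}.\tag{3}$$

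Condition on $\theta$ and $\Pi=\tau$. Put $x=q_{\theta,c(i)}(A_{i,\tau})>0$ and $u=(1-\beta)\mu_{c(i)}(A_{i,\tau})$. Then $N_{i,\tau}\sim\mathsf{Binomial}(m,x)$, so $y\triangleq(m+1)/(N_{i,\tau}+1)$ has mean $(1-(1-x)^{m+1})/x\le1/x$. The quantity $1/\omega_{i,\tau}=y/(uy+\beta)$ is concave and increasing in $y$. Two applications of Jensen's inequality give
$$\mathbb E\log\frac x{\omega_{i,\tau}}\le\log\frac x{u+\beta x}=\log\frac{q_{\theta,c(i)}(A_{i,\tau})}{q^\beta_{\theta,c(i)}(A_{i,\tau})}.$$
The sum in (3) is thus at most the expected divergence between the transcript laws under inputs $q$ and $q^\beta$. By data processing, this is at most the sum in the lemma. Finally, $I(\theta;\Pi)\le I(\theta;G)+I(\theta;\Pi|G)$. □

Taking $R=\beta=1$ proves the first inequality of Theorem 3. For the second, let $J=I(\theta;Z_1)$. Conditional independence gives $I(\theta;G)\le mJ$, so
$$I(\theta;\Pi)\le mJ+\frac{n(K-1)}{m+1}.$$
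Choose $m=\lfloor\sqrt{n(K-1)/J}\rfloor$. The cases $J\in\{0,\infty\}$ are trivial. □

The parameter $\beta$ helps when only a small fraction of the samples depend on $\theta$.

**Corollary 1.** *Suppose $q_{\theta,c}=(1-a)\mu_c+a\rho_{\theta,c}$ for some $a\in(0,1]$ and distributions $\mu_c,\rho_{\theta,c}$. Suppose one sample of any type carries at most $J$ nats about $\theta$. If $I(\theta;\Pi)\ge I_0>0$, then $n\ge I_0/J$ and*
$$n\ge\frac{I_0}{4a\log\big(1+\frac{2KRJ}{aI_0}\big)}\ge\frac{I_0^2}{8KRJ}.$$

*Proof.* The bound $n\ge I_0/J$ follows from data processing. Data processing also gives
$$\mathrm{KL}(q_{\theta,c}\|q^\beta_{\theta,c})\le\mathrm{KL}(\mathsf{Ber}(a)\|\mathsf{Ber}(\beta a))\le a\log(1/\beta).$$
Take $m=\lfloor I_0/(2RJ)\rfloor$, $x=K/(a(m+1))$ and $\beta=\min\{1,1/x\}$. Then $I(\theta;G)\le RmJ\le I_0/2$, and Lemma 1 yields
$$I_0/2\le na\big(\beta x+\log(1/\beta)\big)\le2na\log(1+x).$$
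It remains to note that $x\le2KRJ/(aI_0)$. □

### B. Lower Bounds for Distribution Estimation

Set $a=20\alpha$. We use two priors. In each, the alphabet contains $t$ disjoint blocks of $D$ symbols, and a uniform $\theta\in[D]^t$ selects one symbol in every block.

1) **Known support.** Here $t=\lfloor s/2\rfloor$ and $D=2$. In each block the selected symbol has mass $(1+a)/(2t)$ and the other has mass $(1-a)/(2t)$.
2) **Unknown support.** Here $t=\max\{1,\lfloor(s-1)/2\rfloor\}$ and $D=\lfloor(d-1)/t\rfloor\ge2$. Each selected symbol has mass $a/t$, and a fixed symbol $x_0$ outside the blocks has mass $1-a$. This is a block version of the prior in [3].

Decode each block by its largest entry of $\hat p$. A wrongly decoded block contributes at least $a/t$ to $\|\hat p-p\|_1$. An $\alpha$-accurate estimate therefore gets at most $t/10$ blocks wrong, and a valid scheme gets at most $t/5$ wrong in expectation. Fano's inequality in each coordinate, together with concavity, gives
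$$I(\theta;\Pi)\ge t\big(\log D-h_2(\tfrac15)-\tfrac15\log(D-1)\big)\ge\tfrac t4\log D,\tag{4}$$
where $h_2$ is the binary entropy. We fix a value of the shared randomness for which (4) holds conditionally.

Under the first prior, $I(\theta;X_1)\le a^2$, since $a^2$ is the $\chi^2$-divergence of $p$ from the uniform distribution on the blocks. Regard the privatizers as part of the blackboard protocol. Corollary 1, with one type and mixture weight one, gives
$$n_R^*\succeq\frac s{\alpha^2}+\frac{s^2}{\alpha^2K}.\tag{5}$$

**Lemma 2.** *Under the second prior, the output $Z$ of any $\varepsilon$-LDP channel satisfies $I(\theta;Z)\le a\log(1+\min\{a\lambda/t,D\})$.*

*Proof.* First, $I(\theta;Z)\le I(\theta;X_1)=a\log D$.

For the other bound, write the law of $Z$ as $q_\theta=(1-a)\mu+a\rho_\theta$, where $\mu=P(\cdot|x_0)$ and $\rho_\theta=\frac1t\sum_jP(\cdot|(j,\theta_j))$. Let $\bar q$ and $\bar\rho$ be the averages over $\theta$, and let $\underline P(z)=\min_xP(z|x)$. We have $0\le P(z|x)-\underline P(z)\le(e^\varepsilon-1)\underline P(z)$. Independence of the $\theta_j$ then gives
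$$\mathrm{Var}(\rho_\theta(z))\le\tfrac1t(e^\varepsilon-1)\,\underline P(z)\big(\bar\rho(z)-\underline P(z)\big).$$
Since $\bar q\ge\underline P$ and $\sum_z\underline P(z)\ge e^{-\varepsilon}$, it follows that $\sum_z\mathrm{Var}(\rho_\theta(z))/\bar q(z)\le\lambda/t$. Now
$$I(\theta;Z)=(1-a)\,\mathbb E\sum_z\mu(z)\log\frac{q_\theta(z)}{\bar q(z)}+a\,\mathbb E\sum_z\rho_\theta(z)\log\frac{q_\theta(z)}{\bar q(z)}.$$
By Jensen's inequality the first term is nonpositive, and the second is at most
$$a\log\mathbb E\sum_z\frac{\rho_\theta(z)q_\theta(z)}{\bar q(z)}=a\log\Big(1+a\sum_z\frac{\mathrm{Var}(\rho_\theta(z))}{\bar q(z)}\Big)\le a\log\Big(1+\frac{a\lambda}t\Big).$$
For general output spaces, use densities and integrals. □

For this prior, $t\asymp s$ and $D\asymp d/s$. We may therefore apply Corollary 1 with $I_0\asymp H$ and $J\asymp\alpha\log(1+T)=H/M$, obtaining
$$n_R^*\succeq M+\frac H{\alpha\log\big(1+\frac{KR}{\alpha M}\big)}\ge M\Big(1+\frac H{KR}\Big).\tag{6}$$
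Since $M\ge sH/(\alpha^2\lambda)$, inequalities (5) and (6) prove both lower bounds in Theorem 2.

## III. Estimating Non-Sparse Distributions

### A. Algorithm Description

We describe the scheme in the generality needed for Section IV. It combines the Hadamard encoding of [2] with the grouping quantizer of [17].

Let $g\ge1$ and $B\ge2$ be powers of two, and fix maps $h_1,\dots,h_g:[d]\to[B]$. For $v\in\mathbb R^d$, let $h_\ell v\in\mathbb R^B$ be the vector of bucket sums under $h_\ell$. The goal is to estimate every $\pi_\ell\triangleq h_\ell p$.

Let $k$ be the largest power of two not exceeding $\min\{e^\varepsilon,B\}$, and put $w=B/k$. Identify $[B]$ with $[k]\times[w]$, and let $\mathsf W$ be a $w\times w$ Hadamard matrix. There are $\Gamma=gw$ *seeds* $(\ell,r)\in[g]\times[w]$. Split them into $R'$ equal classes, where $R'$ is the largest power of two not exceeding $\min\{R,\Gamma\}$.

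Privatizer $c$ draws a uniform seed $(\ell,r)$ from class $c$ using private coins, and computes $(u,v)=h_\ell(X)$. It applies $2k$-ary randomized response to $(u,\mathsf W_{rv})$ and outputs the result together with the seed. This channel is $\varepsilon$-LDP and has $2gB/R'$ outputs.

Split the outputs of each privatizer into $F=\lceil2gB/(R'(K-1))\rceil$ groups of size at most $K-1$. Assign $\lfloor n/(R'F)\rfloor$ clients to each pair of a class and a group. A client reports its privatized output if that output lies in its group, and sends a null symbol otherwise.

**Lemma 3.** *Let $\lambda_B=\min\{\lambda,B\}$. There are estimators such that, for every $p$ and $\ell$,*
$$\mathbb E\|\hat\pi_\ell-\pi_\ell\|_2^2\preceq\frac{gB}n\Big(\frac1{\lambda_B}+\frac1K+\frac{gB}{\lambda_BKR}\Big).$$
*This remains true if each privatized output is independently erased with probability $1/2$.*

*Proof.* Let $q_{\ell r}$ be the law of the response given the seed, and let $\gamma=(e^\varepsilon-1)/(e^\varepsilon+2k-1)$. Orthogonality of $\mathsf W$ gives
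$$\pi_\ell(u,v)=\frac1{\gamma w}\sum_r\mathsf W_{rv}\big(q_{\ell r}(u,+1)-q_{\ell r}(u,-1)\big).\tag{7}$$
Suppose $n\ge R'F$. The number of reports of $(\ell,r,y)$ is binomial, with $\lfloor n/(R'F)\rfloor$ trials and success probability $R'q_{\ell r}(y)/\Gamma$. Rescaling these counts gives unbiased estimates with $\mathbb E\|\hat q_{\ell r}-q_{\ell r}\|_2^2\le2\Gamma F/n$. Substituting them into (7) and using orthogonality again,
$$\mathbb E\|\hat\pi_\ell-\pi_\ell\|_2^2\le\frac2{\gamma^2w}\sum_r\mathbb E\|\hat q_{\ell r}-q_{\ell r}\|_2^2\le\frac{4gBF}{k\gamma^2n}.$$
If $n<R'F$, the last expression exceeds one, so $\hat\pi_\ell=0$ satisfies the same bound. Erasures double the bound.

Since $\gamma\ge(1-e^{-\varepsilon})/3$, we have $k\gamma^2\ge\lambda/18$ when $e^\varepsilon\le B$, and $k\gamma^2\ge B/36$ otherwise. Also $F\preceq1+gB/(KR)+k/K$ and $k\le\lambda_B+2$. Combining these estimates proves the lemma. □

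### B. Proof of Theorem 1

Apply Lemma 3 with $g=1$, $d\le B<2d$ and $h_1$ injective. This gives squared error $O(d/(n\Lambda))$, and the $\ell_1$ bound follows by Cauchy–Schwarz.

Conversely, (5) and (6) with $s=d$ give $n_R^*\succeq d^2/(\alpha^2\Lambda)$. Suppose a scheme has worst-case expected $\ell_1$ error $\varrho\le1/100$. By Markov's inequality it is valid for $\alpha=5\varrho$, so $\varrho\succeq d/\sqrt{n\Lambda}$. If $\varrho>1/100$, the same bound holds because $n\Lambda\ge d^2$. Finally, $\mathbb E\|\hat p-p\|_2^2\ge(\mathbb E\|\hat p-p\|_1)^2/d$. □

## IV. Estimating Sparse Distributions

We now prove the upper bounds in Theorem 2. The privatizer hashes its input with one of a short list of functions, as in [18]. Call $h_1,\dots,h_g$ *expanding on $\mathcal V$* if
$$\sum_\ell|h_\ell(A)|\ge\tfrac34g|A|\quad\text{for all }A\subseteq\mathcal V\text{ with }|A|\le2s.$$
The following facts are standard, and part (ii) is due to Berinde et al. [19]. We include proofs for our parameters.

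**Lemma 4.** *Let $|\mathcal V|\le d'$, where $d'\ge s$.*

*(i) If $B\ge2^{10}s$ and $g\ge\max\{4,\,72\log(1+d'/s)/\log(B/s)\}$, then $g$ independent uniformly random maps into $[B]$ are expanding on $\mathcal V$ with probability at least $0.99$.*

*(ii) For expanding maps, $\frac1g\sum_\ell\|h_\ell v\|_1\ge\frac12\|v\|_1$ for every $2s$-sparse $v$ supported on $\mathcal V$.*

*(iii) For expanding maps and $S\subseteq\mathcal V$ of size $s$, the set*
$$\mathrm{cl}(S)\triangleq\{x\in\mathcal V:h_\ell(x)\in h_\ell(S)\text{ for more than }g/2\text{ indices }\ell\}$$
*has fewer than $2s$ elements.*

*Proof.* (i) For a set of size $j$, reveal its $gj$ hash values one at a time. Each repeats an earlier value of the same map with conditional probability at most $j/B$. So $gj/4$ or more repeats occur with probability at most $2^{gj}(j/B)^{gj/4}$. The total failure probability is at most
$$\sum_{j=1}^{2s}\Big[\frac{ed'}j\Big(\frac{16j}B\Big)^{g/4}\Big]^j.$$
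The bracket is nondecreasing in $j$. At $j=2s$ it is at most $\frac{ed'}{2s}(s/B)^{g/8}\le\frac e2\,2^{-8}$, so the sum is below $0.01$.

(ii) Order the support of $v$ by decreasing $|v_j|$. Let $c_j$ count the maps under which the $j$th element collides with an earlier one. Expansion gives $\sum_{i\le j}c_i\le gj/4$, so summation by parts gives $\sum_jc_j|v_j|\le g\|v\|_1/4$. The triangle inequality in each bucket now yields
$$\sum_\ell\|h_\ell v\|_1\ge g\|v\|_1-2\sum_jc_j|v_j|\ge g\|v\|_1/2.$$

(iii) Otherwise, $S$ and $s$ further elements of $\mathrm{cl}(S)$ form a set $A$ of size $2s$ with $\sum_\ell|h_\ell(A)|<gs+gs/2$. This contradicts expansion. □

### A. High and Moderate Privacy: $\lambda\le s$

Fix maps that are expanding on $[d]$, with powers of two $B\asymp s$ and $g\asymp\log(1+d/s)$. Then $gB\asymp H$. Run the scheme of Section III, and let $\hat p$ minimize
$$L(v)\triangleq\frac1g\sum_\ell\|h_\ell v-\hat\pi_\ell\|_1$$
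over $\Delta_{d,s}$. Lemma 4(ii) gives $\|\hat p-p\|_1\le2(L(\hat p)+L(p))\le4L(p)$. By Lemma 3, Cauchy–Schwarz and $R\le2H/\lambda$,
$$(\mathbb E L(p))^2\preceq\frac{sH}{n\lambda}\Big(1+\frac H{KR}\Big).$$
Markov's inequality proves the upper bound in (2). For $R=1$ this bound is $O(M(1+H/K))$, which is at most a constant times the right side of (1).

### B. Low Privacy: $\lambda>s$

As in [1], [3], [4], one group of clients localizes the support and another estimates the probabilities. Here both groups must use the same privatizer. It tosses a private fair coin, runs one of two $\varepsilon$-LDP channels $P_{\rm loc}$ and $P_{\rm est}$, and labels the output with its choice. Each group sends the null symbol for outputs meant for the other group.

*a) Localization Stage:* Put $B=s\lceil\max\{2^{10},\sqrt T\}\rceil$. Let $g$ be the least integer allowed by Lemma 4(i) with $d'=d$, and fix maps that are expanding on $[d]$. Since $T\le d/s$,
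$$\sigma\triangleq sg\asymp H/\log(2+T).$$

The channel $P_{\rm loc}$ outputs a uniform $\ell\in[g]$ together with the randomized response of $h_\ell(X)$ over $[B+s]$. The last $s$ symbols are dummies. The response equals its input with probability $1-\nu$ and is otherwise drawn uniformly, where
$$\nu=\frac{B+s}{e^\varepsilon-1+B+s}\le\frac{B+s}\lambda\le\frac{\alpha(B+s)}{sT}.\tag{8}$$
Also $B\preceq s+sT\preceq\lambda$, so $1-\nu\succeq1$.

The quantizer adapts the non-uniform hashing of [4]. Let $K'=\max\{K-1,2\sigma\}$. Each of $n_1$ clients has an independent, public, uniformly random map $f_i:[g]\times[B+s]\to[K']$. If $Z_i$ comes from $P_{\rm loc}$ and $f_i(Z_i)\le K-1$, the client sends $f_i(Z_i)$. Otherwise it sends the null symbol.

For $S\subseteq[d]$ of size $s$, let $\mathcal N(S)$ be the set $\{(\ell,h_\ell(x)):\ell\in[g],x\in S\}$, padded with dummy outputs to size exactly $\sigma$. Client $i$ *refutes* $S$ if its message is non-null and lies outside $f_i(\mathcal N(S))$. Let $V(S)$ count the refuting clients. The server finds a minimizer $\tilde S$ of $V$ and outputs $\hat S=\mathrm{cl}(\tilde S)$. By Lemma 4(iii), $|\hat S|<2s$.

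**Lemma 5.** *There is an absolute constant $C$ such that $p(\hat S)\ge1-\alpha$ with probability at least $0.96$ whenever*
$$n_1\ge C\Big(M+\frac H{\alpha\log(1+K/(\alpha M))}\Big).$$

*Proof.* The hypothesis implies $n_1\ge CM(1+H/K)$. Fix a set $S_0\supseteq\mathrm{supp}(p)$ of size $s$, and call $S$ *bad* if $p(\mathrm{cl}(S))<1-\alpha$. There are at most $\binom ds\le e^{3H}$ bad sets. It suffices to show that all of them have $V(S)>V(S_0)$.

Put $\nu_0=\nu B/(2(B+s))$ and $\delta=(1-\nu)\alpha/4\asymp\alpha$. The probability that $Z_i$ is a localization output outside $\mathcal N(S)$ is
$$\nu_0+\frac{1-\nu}{2g}\sum_\ell\Pr\big(h_\ell(X)\notin h_\ell(S)\big).\tag{9}$$
The second term vanishes for $S_0$. For bad $S$ it is at least $\delta$, by the definition of $\mathrm{cl}(S)$. Only the outputs counted in (9) can refute $S$, and each does so with probability
$$\kappa=\frac{K-1}{K'}\Big(1-\frac1{K'}\Big)^\sigma\succeq\min\{1,K/\sigma\}.$$

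By the Chernoff bound, $V(S_0)\ge n_1\kappa(\nu_0+\delta/2)$ has probability at most $\exp\big(-n_1\kappa\delta^2/(10(\nu_0+\delta))\big)$. The same bound holds for the event that a given bad set falls below this threshold. A union bound therefore succeeds once $n_1$ is a large multiple of
$$\frac{H(\alpha+\nu)}{\alpha^2}\Big(1+\frac\sigma K\Big).\tag{10}$$

If $T\le2^{20}$, then (8) gives $\alpha+\nu\preceq\alpha/T$, while $M\asymp H/(\alpha T)$ and $\sigma\asymp H$. Hence (10) is $O(M(1+H/K))$, as required.

If $T>2^{20}$, then $\nu\le\alpha/1000$ by (8), and $\sigma\asymp\alpha M$. When $K\le16\sigma$, expression (10) is $O(MH/K)$, which again suffices.

It remains to treat $T>2^{20}$ and $K>16\sigma$. Now $K'=K-1\ge16\sigma$ and $1-\kappa\le\sigma/K'$. Since $\mathbb EV(S_0)\le n_1\nu/2$, Markov's inequality gives $V(S_0)<\alpha n_1/32$ with probability at least $0.98$.

Consider the event that every subset of $\mathcal N(S_0)$ with probability at least $\alpha/8$ contains at least $\alpha n_1/16$ of the $Z_i$. By Chernoff and union bounds, it fails with probability at most $2^\sigma e^{-\alpha n_1/64}$. This is at most $0.01$ for large $C$, because $M\asymp\sigma/\alpha$.

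Condition on outputs $Z_i$ for which this event holds. For bad $S$, the set $\mathcal N(S_0)\setminus\mathcal N(S)$ has probability at least $\delta\ge\alpha/8$, so it contains $j\ge\alpha n_1/16$ outputs. Over the independent maps $f_i$, fewer than half of these refute $S$ with probability at most
$$2^j(\sigma/K')^{j/2}\le(\sigma/K')^{j/4}\le(\sigma/K')^{\alpha n_1/64}.$$
Since $\log(K'/\sigma)\asymp\log(1+K/(\alpha M))$, this is at most $0.01e^{-3H}$ for large $C$. A union bound shows that, with probability at least $0.96$ overall, every bad set has $V(S)\ge\alpha n_1/32>V(S_0)$. □

*b) Estimation Stage:* Let $P_{\rm est}$ be the privatizer of Section III with $R=1$, built from $16$ new maps into $B'$ buckets. Here $B'\in[2^{10}s,2^{11}s)$ is a power of two. These maps are drawn uniformly, once, from the shared randomness.

The new maps are independent of $\hat S$, because localization clients discard the outputs of $P_{\rm est}$. By Lemma 4(i) with $d'=2s$, they are expanding on $\hat S$ with probability at least $0.99$.

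The remaining $n_2$ clients use the grouping quantizer. Define $L$ as in Section IV-A, using the new maps. Since $\lambda>s$, Lemma 3 with erasures gives
$$(\mathbb EL(p))^2\preceq\frac s{n_2}\Big(1+\frac sK\Big).$$
Thus, for a suitable $n_2\asymp s/\alpha^2+s^2/(\alpha^2K)$, we have $L(p)\le\alpha$ with probability at least $0.95$.

Let $\hat p$ minimize $L$ over vectors supported on $\hat S$, and let $p'$ be the restriction of $p$ to $\hat S$. With probability at least $0.9$, localization succeeds, the new maps are expanding on $\hat S$, and $L(p)\le\alpha$. In that case $\|p-p'\|_1\le\alpha$ and $L(p')\le2\alpha$, so Lemma 4(ii) gives
$$\|\hat p-p\|_1\le4L(p')+\alpha\le9\alpha.$$
We run the scheme with $\alpha/5$ in place of $\alpha$, which changes the right side of (1) by only a constant factor. No quantizer depends on $\hat S$, so the scheme is non-interactive. This completes the proof of Theorem 2. □

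## V. Conclusion and Open Problems

The optimality of separate quantization and privatization depends on their order. When a common privatizer comes first, the two costs multiply and interaction does not reduce them. We determined the resulting sparse sample complexity up to constants for every privacy level and bit budget.

For $\lambda>s$, our common privatizer is drawn once from shared randomness, and it is open whether a privatizer fixed in advance can attain (1). Our sparse decoders search over supports, so a polynomial-time decoder for all regimes would also be of interest. Finally, Theorem 3 applies to any model, and one may ask for which other estimation problems it is tight.
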